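# A Short Proof of Global and Superlinear Convergence of Chen's Method for Non-Lipschitzian Reaction and Diffusion Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives an elementary, self-contained proof that X. Chen's smoothing Newton method for $Ax+C\max(0,x)^p=b$ converges superlinearly from every starting point. Here $A$ is symmetric positive definite, $C$ is positive diagonal and $0<p<1$. One inequality for a fixed linear map on a cone replaces the separate treatments of nonsingularity, level sets and solvability. Neither generalized Jacobians nor semismoothness are used, and the proof gives convergence of order at least $\min(2,1/p)$. The printed statement needs two corrections: a square in the definition of the level set, and a jump of the smoothing function for large values of its parameter. We remove both and show that the statement fails if either is left uncorrected.

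**Key words:** Non-Lipschitzian operator, smoothing Newton method, error bound.

**AMS Subject Classifications:** 65H10.

## 1 Introduction

Let $A$ be a symmetric positive definite $n\times n$ matrix, $C$ a diagonal matrix with positive diagonal, $b\in R^n$ and $p\in(0,1)$. The system

$$Ax+C\max(0,x)^p-b=0 \tag{1.1}$$

is a discrete form of the reaction-diffusion equation $-\Delta u+\lambda\max(0,u)^p=0$. Its nonlinearity has unbounded slope at zero. Chen [2] rewrote (1.1) as a locally Lipschitzian system $H(z)=0$ and applied the hybrid smoothing Newton method of Chen and Ye [5]. The main result, [2, Theorem 4.3], says that from any starting point the method is well defined, stays in a specified level set and converges superlinearly to the unique solution.

The route laid out in [2] is to verify the hypotheses of a general convergence theory. It passes through the Clarke Jacobian of $H$, the nonsingularity of its elements, semismoothness [8], the nonsingularity of the smoothed Jacobians, unique solvability and the boundedness of level sets. These steps are stated in [2] without proofs. Our comparison is with this route, as we have not consulted the journal version announced there.

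The proof below uses only calculus and compactness, and rests on two observations.

- Differences of $H$ and derivatives of its smoothings are values of *one linear map on one closed cone*, and this map vanishes on the cone only at the origin. A single constant therefore controls all Newton systems and all level sets. It also makes the iterates a Cauchy sequence once their residuals tend to zero, so no existence theorem or analysis of accumulation points is needed.
- $H$ is a $C^1$ map plus a constant matrix times $\max(0,y)$. Near the solution the second term has no linearization error, so the rate follows from the mean value theorem for one scalar function.

Several ingredients have precedents. Mathias and Pang [7] obtained error bounds for linear complementarity problems from a minimum over the unit sphere, and Chen and Xiang [4] obtained them from componentwise secant slopes. Brenner and Cancès [1] used a lower bound on the slopes of a parametrized monotone graph to get uniformly nondegenerate Jacobians for the Richards equation. The descent and level set estimates in Lemma 4.1 are those of the smoothing Newton literature [3, 5], combined here with the standard uniform Armijo argument. The local exactness of Newton's method on piecewise linear maps is also well known; see [6].

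Section 2 proves the cone inequality, and Section 3 applies it to the smoothing function. Section 4 proves the convergence theorem and ends with an example in which the uncorrected method breaks down.

We write $t_+=\max(0,t)$ and $N=\{1,\dots,n\}$. Norms are Euclidean norms and the induced matrix norms. Scalar functions act on vectors componentwise, and a product of vectors without a transpose is componentwise.

## 2 Lipschitz Reformulation and a Cone Inequality

Put

$$\theta(t)=t_+^{1/p},\qquad \omega(t)=t-t_++\theta(t). \tag{2.1}$$

The function $\theta$ is nondecreasing and $C^1$. The function $\omega$ equals $t$ for $t<0$ and $t^{1/p}$ for $t\ge0$. For $z=(x,y)\in R^{2n}$, the reformulation of [2] is the locally Lipschitzian map

$$H(z)=\begin{pmatrix}Ax+Cy_+-b\\ x-\omega(y)\end{pmatrix}.$$

Since $\omega$ is an increasing bijection of $R$ and $\omega(t)_+^p=t_+$, the zeros of $H$ are the pairs $(x,\omega^{-1}(x))$ with $x$ a solution of (1.1).

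**Lemma 2.1** *There is a constant $L$, depending only on $A$ and $C$, such that*

$$\|(u,h)\|\le L\,\|(Au+Cv,\ u-w)\|$$

*whenever $u,h,v,w\in R^n$ satisfy*

$$v_iw_i\ge0,\qquad |h_i|\le2|v_i+w_i|,\qquad i\in N. \tag{2.2}$$

**Proof.** The conditions (2.2) define a closed cone in $R^{4n}$. Suppose that $Au+Cv=0$ and $u=w$ at a point of this cone. Then $u^TAu=-w^TCv\le0$, so $u=w=0$, and hence $v=0$ and $h=0$. Thus $\|(Au+Cv,u-w)\|$ has a positive minimum $1/L$ over the unit vectors of the cone. Homogeneity gives the inequality. ∎

**Theorem 2.1** *For all $z,z'\in R^{2n}$,*

$$\|z-z'\|\le L\|H(z)-H(z')\|. \tag{2.3}$$

**Proof.** Apply Lemma 2.1 with $(u,h)=z-z'$, $v=y_+-y'_+$ and $w=\omega(y)-\omega(y')$. The conditions (2.2) hold because $t_+$, $\omega$ and $\theta$ are nondecreasing and $t_++\omega(t)=t+\theta(t)$. ∎

## 3 Smoothing and Linearization of $H$

For $\epsilon>0$ let

$$\phi_\epsilon(t)=\begin{cases}(t+\epsilon)^2/(4\epsilon),&|t|<\epsilon\\ t_+,&|t|\ge\epsilon.\end{cases}$$

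This function is $C^1$ and satisfies $0\le\phi_\epsilon(t)-t_+\le\epsilon/4$. Its derivative is nondecreasing, takes values in $[0,1]$ and equals $1/2$ at zero. As $\epsilon\downarrow0$, $\phi_\epsilon'(t)$ tends to the function $q(t)$ that equals $0$, $1/2$, $1$ for $t<0$, $t=0$, $t>0$, respectively.

Fix $\alpha\in(0,p^{p/(1-p)}]$. Put $s(t)=t-\theta(t)$ and $\bar\epsilon=s(\alpha)$, which is positive since $\alpha<1$. Define

$$\psi_\epsilon(t)=\begin{cases}t-\phi_\delta(s(t)),&t\le\alpha\\ \theta(t),&t>\alpha,\end{cases}\qquad\delta=\min(\epsilon,\bar\epsilon). \tag{3.1}$$

**Remark 3.1** The function printed in [2] is (3.1) with $\delta=\epsilon$. For $\epsilon>\bar\epsilon$ it jumps at $\alpha$ by $(\epsilon-\bar\epsilon)^2/(4\epsilon)$, contrary to [2, Proposition 3.1]. Definition (3.1) agrees with the printed function for every $\epsilon$ for which the latter is continuous. Example 4.1 shows that a correction is necessary.

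**Proposition 3.1** *The functions $\phi_\epsilon$ and $\psi_\epsilon$, $\epsilon>0$, have the following properties.*

1. *They are $C^1$, their derivatives are nonnegative, and $\phi_\epsilon'+\psi_\epsilon'\ge1/2$.*
2. *$|\phi_\epsilon(t)-t_+|\le\epsilon$ and $|\psi_\epsilon(t)-\omega(t)|\le\epsilon$ for all $t$.*
3. *As $\epsilon\downarrow0$, $\phi_\epsilon'\to q$ and $\psi_\epsilon'\to1-q+\theta'$ pointwise.*

**Proof.** The first branch of (3.1) has derivative

$$1-\phi_\delta'(s(t))\,(1-\theta'(t))\ge0. \tag{3.2}$$

Since $s(\alpha)\ge\delta$, its value and derivative at $\alpha$ are $\theta(\alpha)$ and $\theta'(\alpha)$, so $\psi_\epsilon$ is $C^1$. For $t\ge0$ we have $\phi_\epsilon'(t)\ge1/2$, and for $t\le0$ we have $\psi_\epsilon'(t)=1-\phi_\delta'(t)\ge1/2$. This proves part 1.

Parts 2 and 3 need checking only for $\psi_\epsilon$ and $t\le\alpha$. There $s(t)$ has the sign of $t$. Hence $\omega(t)=t-s(t)_+$, which gives part 2. Also, the derivative (3.2) tends to $1-q(t)(1-\theta'(t))$, and $q\theta'=\theta'$, which gives part 3. ∎

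The smoothing of $H$ and its limiting Jacobian are

$$\mathcal H(z,\epsilon)=\begin{pmatrix}Ax+C\phi_\epsilon(y)-b\\ x-\psi_\epsilon(y)\end{pmatrix},\qquad \mathcal H^o(z)=\lim_{\epsilon\downarrow0}\mathcal H_z(z,\epsilon).$$

By Proposition 3.1, $\mathcal H(\cdot,\epsilon)$ is $C^1$, and

$$\|\mathcal H(z,\epsilon)-H(z)\|\le\epsilon\sqrt{2n}\max\{1,\|C\|\}, \tag{3.3}$$

$$\mathcal H^o(z)\begin{pmatrix}u\\ h\end{pmatrix}=\begin{pmatrix}Au+C\,q(y)h\\ u-h+q(y)h-\theta'(y)h\end{pmatrix}. \tag{3.4}$$

**Theorem 3.1** *For all $z$ and all $\epsilon>0$, the matrices $\mathcal H_z(z,\epsilon)$ and $\mathcal H^o(z)$ have inverses of norm at most $L$.*

**Proof.** By part 1 of Proposition 3.1, the vectors $v=\phi_\epsilon'(y)h$ and $w=\psi_\epsilon'(y)h$ satisfy (2.2). Lemma 2.1 gives $\|d\|\le L\|\mathcal H_z(z,\epsilon)d\|$ for every $d=(u,h)$. This inequality persists as $\epsilon\downarrow0$. ∎

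**Theorem 3.2** *Let $\kappa=\min(2,1/p)>1$ and fix $z^*\in R^{2n}$. As $z\to z^*$,*

$$\mathcal H^o(z)(z-z^*)-H(z)+H(z^*)=O(\|z-z^*\|^\kappa).$$

**Proof.** For $y$ near $y^*$ we have exactly $q(y)(y-y^*)=y_+-y^*_+$. Indeed, if $y_i^*\ne0$ then $y_i$ has the same sign, and if $y_i^*=0$ the identity is $q(y_i)y_i=(y_i)_+$. By (2.1) and (3.4), the vector to be estimated is therefore

$$\bigl(0,\ \theta(y)-\theta(y^*)-\theta'(y)(y-y^*)\bigr).$$

The derivative $\theta'(t)=t_+^{1/p-1}/p$ is Hölder continuous with exponent $\kappa-1$ on bounded sets, so the mean value theorem gives the estimate. ∎

## 4 The algorithm, its convergence and an example

The following is the algorithm of [2]. The unindexed $\epsilon$ in its printed line search is read as $\epsilon_k$.

**Algorithm 4.1** *The data are $z^0\in R^{2n}$, $\rho,\tau,\eta\in(0,1)$ and $\sigma\in(0,1-\tau)$. Put*

$$\nu=\frac{\tau}{2\sqrt{2n}\max\{1,\|C\|\}},\qquad\beta_0=\|H(z^0)\|,\qquad\epsilon_0=\nu\beta_0.$$

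*Iteration $k=0,1,\dots$ consists of three steps.*

1. *Compute $\hat d^k=-\mathcal H^o(z^k)^{-1}H(z^k)$. If $\|H(z^k+\hat d^k)\|\le\eta\beta_k$, accept $z^{k+1}=z^k+\hat d^k$ and skip Step 2.*

2. *Compute $d^k=-\mathcal H_z(z^k,\epsilon_k)^{-1}H(z^k)$. Take $z^{k+1}=z^k+t_kd^k$, where $t_k$ is the largest $t\in\{1,\rho,\rho^2,\dots\}$ with*
$$\|\mathcal H(z^k+td^k,\epsilon_k)\|^2-\|\mathcal H(z^k,\epsilon_k)\|^2\le-\sigma t\|H(z^k)\|^2. \tag{4.1}$$

3. *Stop if $H(z^{k+1})=0$. Otherwise test*
$$\|H(z^{k+1})\|\le\max\{\eta\beta_k,\ \tau^{-1}\|H(z^{k+1})-\mathcal H(z^{k+1},\epsilon_k)\|\}. \tag{4.2}$$
*If (4.2) holds, reset the parameters to $\beta_{k+1}=\|H(z^{k+1})\|$ and $\epsilon_{k+1}=\min\{\nu\beta_{k+1},\epsilon_k/2\}$. If it fails, keep $\beta_{k+1}=\beta_k$ and $\epsilon_{k+1}=\epsilon_k$.*

If $H(z^0)=0$, Step 1 is accepted with $\hat d^0=0$ and the algorithm stops. Otherwise, at $j=0$ and after every reset,

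$$\beta_j=\|H(z^j)\|>0,\qquad0<\epsilon_j\le\nu\beta_j. \tag{4.3}$$

**Lemma 4.1** *Suppose the algorithm reaches an index $j$ satisfying (4.3). Then after finitely many further iterations, all well defined, it stops or resets. If $z^l$, $l>j$, is the first iterate at which this happens, then*

$$\|H(z^k)\|\le(1+\tau)\beta_j\quad(j\le k<l),\qquad\|H(z^l)\|\le\max\{\eta,\tfrac12\}\,\beta_j.$$

**Proof.** Write $\beta=\beta_j$ and $G=\mathcal H(\cdot,\epsilon_j)$. By (3.3), $\|G-H\|\le\tau\beta/2$ everywhere. Hence $z^j$ belongs to

$$D=\{z\mid\ \|H(z)\|>\eta\beta,\quad\|G(z)-H(z)\|<\tau\|H(z)\|,\quad\|G(z)\|\le\|G(z^j)\|\},$$

and on $D$ we have $\|H\|\le\|G(z^j)\|+\tau\beta/2\le(1+\tau)\beta$. So $D$ is bounded by Theorem 2.1, and $d(z)=-G'(z)^{-1}H(z)$ is bounded on $D$ by Theorem 3.1.

The gradient of $\|G\|^2$ is uniformly continuous on bounded sets. Therefore, as $t\downarrow0$, uniformly for $z\in D$,

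$$\begin{aligned}\|G(z+td(z))\|^2-\|G(z)\|^2&=-2t\,G(z)^TH(z)+o(t)\\&\le-2(1-\tau)t\|H(z)\|^2+o(t).\end{aligned}$$

Since $\sigma<2(1-\tau)$ and $\|H\|>\eta\beta$ on $D$, one step length $t=\rho^m$ passes the test (4.1) at every point of $D$.

Consequently an iteration from $z^k\in D$ with parameters $\beta_j,\epsilon_j$ is well defined. If it neither stops nor resets, then (4.2) fails, which means that $z^{k+1}$ satisfies the first two conditions defining $D$. By the first condition, $z^{k+1}$ came from Step 2. Thus

$$\|G(z^{k+1})\|^2\le\|G(z^k)\|^2-\sigma\rho^m\eta^2\beta^2,$$

and $z^{k+1}\in D$. Such a fixed decrease can occur only finitely often. Hence $l$ exists, and $z^k\in D$ for $j\le k<l$. Finally, $z^l$ satisfies (4.2), whose right side is at most $\max\{\eta\beta,\beta/2\}$. ∎

**Theorem 4.1** *The map $H$ has exactly one zero $z^*$. For every $z^0\in R^{2n}$ and all admissible parameters, Algorithm 4.1 with the smoothing (3.1) is well defined, and its iterates satisfy*

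$$\|H(z^k)\|\le(1+\tau)\|H(z^0)\|. \tag{4.4}$$

*Either the algorithm stops at $z^*$, or $z^k\to z^*$ superlinearly. In the latter case Step 1 is accepted for all large $k$, and*

$$\|z^{k+1}-z^*\|=O(\|z^k-z^*\|^\kappa),\qquad\kappa=\min(2,1/p).$$

**Proof.** By (2.3), $H$ has at most one zero. We may assume $H(z^0)\ne0$. Repeated use of Lemma 4.1 shows that the algorithm is well defined and that (4.4) holds. If the algorithm stops, it has found the zero.

Otherwise the same lemma gives $\|H(z^k)\|\le(1+\tau)\beta_k$ and $\beta_k\to0$. By (2.3), $\{z^k\}$ is a Cauchy sequence. Its limit $z^*$ is a zero of $H$, and

$$e_k:=\|z^k-z^*\|\le L(1+\tau)\beta_k.$$

Theorems 3.1 and 3.2 give

$$\|z^k+\hat d^k-z^*\|\le L\|\mathcal H^o(z^k)(z^k-z^*)-H(z^k)\|=O(e_k^\kappa).$$

As $H$ is Lipschitz near $z^*$, it follows that $\|H(z^k+\hat d^k)\|=O(\beta_k^\kappa)$, which is at most $\eta\beta_k$ for all large $k$. For these $k$, Step 1 is accepted and $e_{k+1}=O(e_k^\kappa)$. ∎

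**Remark 4.1** In [2] the level set bound is written $z^k\in S_{(1+\tau)\|H(z^0)\|}$ with $S_\gamma=\{z\mid\|H(z)\|^2\le\gamma\}$. With the square, it fails already for $k=0$ whenever $\|H(z^0)\|>1+\tau$. Without the square it is (4.4).

**Remark 4.2** If $\nu\|H(z^0)\|\le\bar\epsilon$, the iterates above are exactly those of the printed method. The proof uses the smoothing only through Proposition 3.1, and the choice of $\epsilon_0$ only through (4.3). It therefore covers any other smoothing with those three properties. It also covers, for every starting point, the alternative correction that keeps the printed smoothing and starts with $\epsilon_0=\min\{\nu\beta_0,\bar\epsilon\}$.

Without a correction, the method need not be well defined.

**Example 4.1** Use the printed smoothing, that is, $\delta=\epsilon$ in (3.1), and take

$$n=1,\quad A=C=1,\quad p=\alpha=\tau=\tfrac12,\quad b=\tfrac{67}4,\quad z^0=(-\tfrac{63}4,\tfrac12).$$

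Then $H(z^0)=(-32,-16)$, $\beta_0=16\sqrt5<36$ and $\epsilon_0=2\sqrt{10}>\bar\epsilon=1/4$. Step 1 gives $\hat d^0=(24,8)$ and $H(z^0+\hat d^0)=(0,-64)$, so it is rejected. Step 2 then asks for the Jacobian of $G=\mathcal H(\cdot,\epsilon_0)$ at $z^0$, where $G$ is discontinuous.

Both branches of $\psi_{\epsilon_0}$ have slope $1$ at $\alpha$, but using this value as the derivative does not help. It gives $d^0=(16+h,h)$ with $h=16/(1+\phi_{\epsilon_0}'(1/2))>8$. We have

$$G(z^0)=(-32+a_1,\ -16+a_2),\qquad 0<a_1,a_2\le\epsilon_0/4<2.$$

The step $t=1$ fails (4.1), because $G_2(z^0+d^0)=-h^2<-64$. As $t\downarrow0$, $G(z^0+td^0)$ tends to $(-32+a_1,-16)$, whose norm exceeds $\|G(z^0)\|$. So (4.1) also fails on an interval $0<t\le t_0$, where $t_0\in(0,1)$ does not depend on $\rho$. For $\rho\le t_0$ the line search never ends.

## References

[1] Brenner, K., Cancès, C.: Improving Newton's method performance by parametrization: the case of Richards equation. arXiv:1607.01508 (2016).

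[2] Chen, X.: A superlinearly and globally convergent method for reaction and diffusion problems with a non-Lipschitzian operator. RIMS Kôkyûroku, 1198, 137-144 (2001).

[3] Chen, X., Qi, L., Sun, D.: Global and superlinear convergence of the smoothing Newton method and its application to general box constrained variational inequalities. Math. Comp., 67, 519-540 (1998).

[4] Chen, X., Xiang, S.: Computation of error bounds for P-matrix linear complementarity problems. Math. Programming, 106, 513-525 (2006).

[5] Chen, X., Ye, Y.: On homotopy-smoothing methods for box-constrained variational inequalities. SIAM J. Control Optim., 37, 589-616 (1999).

[6] Fischer, A., Kanzow, C.: On finite termination of an iterative method for linear complementarity problems. Math. Programming, 74, 279-292 (1996).

[7] Mathias, R., Pang, J.-S.: Error bounds for the linear complementarity problem with a P-matrix. Linear Algebra Appl., 132, 123-136 (1990).

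[8] Qi, L., Sun, J.: A nonsmooth version of Newton's method. Math. Programming, 58, 353-367 (1993).
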